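\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.05in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{}
\renewcommand{\theassumption}{E\arabic{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Conv}{\mathsf{Conv}}
\newcommand{\Miss}{\mathsf{Miss}}
\newcommand{\abs}[1]{\lvert #1\rvert}
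\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\title{Which local minimum does an evolution strategy find?\\ Annealing by step-size adaptation at large damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evolution strategies are known to converge linearly to a nondegenerate local minimum, with high probability and for suitable parameters, when they start next to it with a small step size.
We determine which minimum they reach from an arbitrary initial state when the damping $d_\sigma$ is large.
We consider the $(\mu/\mu_w,\lambda)$-ES with cumulative step-size adaptation on Morse functions with bounded Hessian that are asymptotically quadratic.
We assume that the step size increases on linear functions and decreases on the quadratic models.
The latter holds for a small learning rate, and for any learning rate with a small cumulation parameter.
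Then, as $d_\sigma\to\infty$, the algorithm converges linearly to a minimizer of a Freidlin--Wentzell energy, except with probability at most $d_\sigma^{-\alpha+o(1)}$.
We give a formula for $\alpha$ and prove that it is sharp when the minimizer is unique.
We also find the critical initial step size, of order $1/\log d_\sigma$, below which this selection can fail.
The energy depends on the objective only through the direction of its gradient, so the depth of a minimum plays no role.
We compute it in terms of the widths of the wells, exactly in dimension one and asymptotically for large $\lambda$ in every dimension.
On the Rastrigin function, for any dimension, any $\mu$ and large enough $\lambda$, the selected minimum is the global one.
\end{abstract}

\tableofcontents

\section{Introduction}

Evolution strategies (ES) minimize a function $f\colon\R^d\to\R$ by sampling Gaussian candidates around a mean $m_t$, ranking them, and moving towards the best ones.
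The scale $\sigma_t$ of the samples is adapted along the run, most often by cumulative step-size adaptation \cite{hansen2001}.
A major reason for using these methods is that $f$ may have many local minima.

Proofs of linear convergence, however, mostly concern unimodal functions.
The stability of a normalized Markov chain is the main tool for non-elitist ES on scaling-invariant functions \cite{auger2005,auger2016,toure2023} and for CMA-ES on ellipsoids \cite{gissler2024}.
Gissler \cite{gissler2026} recently reached multimodal functions by coupling the algorithm with its run on a quadratic model.
For a small learning rate $c_m$, a large damping $d_\sigma$ and no cumulation, that work shows that a nondegenerate local minimum attracts the algorithm with high probability, provided that $m_0$ is close to it and $\sigma_0$ is small enough.
This statement treats all local minima alike.
It leaves open which of them is found from a general initial state, and with what probability.

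\paragraph{Contributions}
We answer both questions in the regime of large damping, with or without cumulation.
The objective is a Morse function that is asymptotically quadratic.
The parameters satisfy two sign conditions on the step-size change, which hold for the weights of \cite{gissler2026} if $c_m$ is small, or if $c_m=1$ and the cumulation parameter is small.
We attach to each local minimum $x$ an energy $E(x)\ge0$ and, when $E(x)>0$, a barrier $h(x)>0$.
Theorem~\ref{thm:main} states that, for every fixed initial state, as $d_\sigma\to\infty$,
\[
\Prob\big(m_t\text{ does not converge linearly to a minimum with }E=0\big)\le d_\sigma^{-\alpha+o(1)},
\qquad \alpha=\min_{E(x)>0}\frac{E(x)}{h(x)} .
\]
Equality holds when there are several minima and only one has zero energy.
Thus the algorithm forgets its initial state, even if it starts exactly at another minimum with a small step size.
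The limits $\sigma_0\to0$ and $d_\sigma\to\infty$ do not commute, and Theorem~\ref{thm:threshold} locates the transition at $\sigma_0\sim\max h/(c_m\log d_\sigma)$.

The energy is determined by the field $\nabla f/\abs{\nabla f}$.
Theorem~\ref{thm:width} expresses it through the widths of the wells.
The simplest case is a function of one variable with two minima, at distances $R>r$ from the maximum that separates them.
The algorithm ends in the narrow well with probability $d_\sigma^{1-R/r+o(1)}$, however deep that well is.
Theorem~\ref{thm:rastrigin} treats the Rastrigin function, which is the test case of \cite{gissler2026}: if $\lambda$ is large given $d$ and $\mu$, the global minimum is selected among the $63^d$ local minima.

The idea is that the algorithm performs simulated annealing on its own.
At a small step size $\sigma$, the mean moves between minima after times of order $e^{V/(c_m\sigma)}$, for suitable costs $V$, so $c_m\sigma$ acts as a temperature.
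Most of the time is spent near minima, where the adaptation rule sees a quadratic function and lowers $\log\sigma$ at a speed of order $1/d_\sigma$.
This cooling schedule is random, is not monotone, and depends on the trajectory.
Moreover, the mean displacement becomes discontinuous at every critical point as $\sigma\to0$.
We control the schedule by one Lyapunov function, valid outside a compact set of states, and we prove the transition estimates uniformly over all adapted step sizes in a narrow window.

\paragraph{Related works on multimodal functions and annealing}
The closest work is \cite{gissler2026}, from which we take the view of the ES as an adaptive chain and the comparison with linear and quadratic models.
Local convergence of a continuous-time model was shown in \cite{akimoto2012}.
For the elitist $(1+1)$-ES on nonconvex functions, \cite{glasmachers2020,nonconvex2026} give guarantees on critical points, without determining which one is reached.
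The global convergence results of \cite{fornasier2026,neto2026} concern other algorithms, which weight the candidates by their function values.
The Rastrigin function is studied through progress-rate approximations in \cite{omeradzic2023}.
A preference of ES for robust optima is reported experimentally in \cite{lehman2018}, and the analogy between selection and noisy normalized gradient descent appears in \cite{whitelam2026}.
We know of no earlier theorem that identifies the minimum selected by a rank-based ES with step-size adaptation on a general class of multimodal functions.

Quasi-potentials and tree energies are due to Freidlin and Wentzell \cite{fw}.
They were applied to evolutionary algorithms on finite spaces in \cite{cerf1998,francois1998}, and to stochastic gradient descent with a constant step size in \cite{azizian2024}.
Our constant $\max h$ is an analogue of Hajek's critical depth \cite{hajek1988}.
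Our exponent $\alpha$ is an analogue of the optimal exponent of Catoni and Trouv\'e \cite{catoni1992,trouve1996,cot1998}, who also showed the efficiency of exponential schedules.
In all these works the noise level is prescribed by the user.

\paragraph{Scope and limitations}
The results are asymptotic in $d_\sigma$, with $f$ and the other parameters fixed.
The $o(1)$ terms are not explicit, and we make no claim about the default damping.
There is no covariance matrix adaptation.
The theorems hold for all learning rates and cumulation parameters that satisfy \ref{ass:cool} below, but we verify this condition only when one of the two is small.

\paragraph{Organization of the paper}
Section~\ref{sec:results} defines the algorithm and the energy and states the results.
Section~\ref{sec:drift} controls the step size, and Section~\ref{sec:meta} studies the transitions between minima.
Section~\ref{sec:proofmain} combines the two.
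Section~\ref{sec:geometry} computes the energy, and Section~\ref{sec:cool} verifies \ref{ass:cool}.

\paragraph{Notation}
We write $\abs\cdot$ for Euclidean norms and $u_+=\max(u,0)$.
The sets of critical points and of local minima of $f$ are $\Zcal$ and $\Mcal$, and $e(x)=\nabla f(x)/\abs{\nabla f(x)}$ for $x\notin\Zcal$.
The samples of the first $t$ iterations generate $\Fcal_t$.
The positive constants $c,C$ may change from line to line and never depend on the damping.

\section{Selection of a minimum by the $(\mu/\mu_w,\lambda)$-ES}\label{sec:results}

\subsection{Description of the algorithm}

The parameters are integers $1\le\mu\le\lambda/2$, weights $w_1\ge\dots\ge w_\mu>0$ with sum one, a learning rate $c_m>0$, a cumulation parameter $c_\sigma\in(0,1]$ and a damping $d_\sigma>0$.
We set $D=2d\,d_\sigma/c_\sigma$.
The state is $(m_t,\sigma_t,p_t)\in\R^d\times(0,\infty)\times\R^d$.
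Each iteration draws independent standard Gaussian vectors $\bU_{t+1}=(U^1_{t+1},\dots,U^\lambda_{t+1})$ and orders them by increasing value of $f(m_t+\sigma_tU^i_{t+1})$, with ties resolved by index.
If $U_{t+1}^{i:\lambda}$ is the vector of rank $i$, the update is
\begin{align}
m_{t+1}&=m_t+c_m\sigma_tY_{t+1},\qquad Y_{t+1}=\sum_{i=1}^\mu w_iU^{i:\lambda}_{t+1},\label{eq:m}\\
p_{t+1}&=(1-c_\sigma)p_t+\sqrt{c_\sigma(2-c_\sigma)}\,Y_{t+1}/\abs w,\label{eq:p}\\
\sigma_{t+1}&=\sigma_t\exp\Big(\frac{c_\sigma}{2d_\sigma}\Big(\frac{\abs{p_{t+1}}^2}{d}-1\Big)\Big)=\sigma_t\exp\Big(\frac{\abs{p_{t+1}}^2-d}{D}\Big).\label{eq:sigma}
\end{align}
The case $c_\sigma=1$ is the algorithm of \cite{gissler2026}.
We will often use the bounds
\begin{equation}\label{eq:basic}
\abs{Y_{t+1}}\le\abs{\bU_{t+1}},\qquad
\abs{p_{t+1}}^2\le(1-c_\sigma)\abs{p_t}^2+\frac{2\abs{Y_{t+1}}^2}{\abs w^2},\qquad
\sigma_{t+1}\ge\sigma_te^{-d/D},
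\end{equation}
the first two of which follow from convexity.

For an invertible symmetric matrix $H$, the \emph{frozen chain on $H$} is the Markov chain $(z_t,p_t)$ given by \eqref{eq:m} and \eqref{eq:p} for the objective $z\mapsto z^\top Hz$, with mean $z_t$ and step size constantly equal to one.
It does not involve $d_\sigma$, and $z_t$ is a Markov chain by itself.

\subsection{An energy on the local minima}

Let $\xi=\sum_{i\le\mu}w_i\mathcal N_{i:\lambda}$, where $\mathcal N_{i:\lambda}$ is the $i$-th smallest of $\lambda$ independent standard normal variables.
Since $\mu\le\lambda/2$, we have $\E\xi<0$.
The strictly convex function $\psi(u)=\log\E e^{u\xi}$ therefore has a unique positive zero $\kappa$.
On the linear function $x\mapsto e\cdot x$ with $\abs e=1$, the step $Y_e$ has the law of $\xi e+\abs w\,U^\perp$, with $U^\perp$ an independent standard Gaussian vector in $e^\perp$.
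Hence
\[
\Hcal(e,\zeta):=\log\E \exp(\zeta\cdot Y_e)=\psi(\zeta\cdot e)+\tfrac12\abs w^2\big(\abs\zeta^2-(\zeta\cdot e)^2\big).
\]
The set $K(e)=\{\zeta:\Hcal(e,\zeta)\le0\}$ is compact and convex, and $\nabla_\zeta\Hcal$ does not vanish on its boundary.
The \emph{quasi-potential} is
\[
V(x,y)=\inf_\gamma\int\ell(\gamma,\gamma')\,\dd u,\qquad \ell(x,v)=\max_{\zeta\in K(e(x))}\zeta\cdot v,
\]
where $\gamma$ runs over Lipschitz paths from $x$ to $y$.
We put $\ell=0$ on $\Zcal$. This choice has no effect, since $\gamma'=0$ almost everywhere on $\{\gamma\in\Zcal\}$ when $\Zcal$ is finite, as it will be.

\begin{lemma}\label{lem:cost}
Let $\varrho^2=-2\min\psi/\abs w^2$. For $x\notin\Zcal$ and $e=e(x)$,
\[
\kappa(e\cdot v)_+\le\ell(x,v)\le\min\big\{\kappa\abs v,\ \kappa(e\cdot v)_++\varrho\abs v\big\}.
\]
The first inequality is an equality if $d=1$.
\end{lemma}
\begin{proof}
A vector $ue+\zeta^\perp$ lies in $K(e)$ if and only if $u\in[0,\kappa]$ and $\abs w^2\abs{\zeta^\perp}^2\le-2\psi(u)$.
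This gives everything except $\ell\le\kappa\abs v$.
Under the tilt $e^{u\xi}$, the vector of order statistics is a Gaussian vector with identity covariance conditioned on a convex set.
By the Brascamp--Lieb inequality \cite{bl1976}, its covariance is at most the identity, so $\psi''\le\abs w^2$.
Thus $-2\psi(u)\le\abs w^2u(\kappa-u)$ on $[0,\kappa]$, and $u^2+\abs{\zeta^\perp}^2\le u\kappa\le\kappa^2$.
\end{proof}

In particular $V(x,y)\le\kappa\abs{x-y}$, and $V(x,y)>0$ if $x$ is a strict local minimum and $y\ne x$.

For a nonempty $\Rcal\subset\Mcal$, an \emph{$\Rcal$-forest} is a map $\mathsf f\colon\Mcal\setminus\Rcal\to\Mcal$ whose iterates lead every point into $\Rcal$.
Following \cite[Chapter 6]{fw}, let $W(\Rcal)$ be the minimum of $\sum_{x\notin\Rcal}V(x,\mathsf f(x))$ over $\Rcal$-forests.
We define the energy, the selected set and, for $x\in\Mcal\setminus\Mcal^*$, the barrier by
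\[
E(x)=W(\{x\})-\min_{y\in\Mcal}W(\{y\}),\qquad\Mcal^*=\{E=0\},\qquad h(x)=W(\Mcal^*)-W(\Mcal^*\cup\{x\}).
\]
Deleting the arrow that leaves $x$ from an optimal $\Mcal^*$-forest shows that $h(x)>0$. Finally,
\[
\alpha=\min_{x\in\Mcal\setminus\Mcal^*}\frac{E(x)}{h(x)},\qquad h_*=\max_{x\in\Mcal\setminus\Mcal^*}h(x),
\]
with $\alpha=\infty$ and $h_*=0$ if $\Mcal^*=\Mcal$.
These objects depend only on $\lambda$, $w$ and the field $e(\cdot)$.

\subsection{Assumptions and main results}

\begin{assumption}\label{ass:f}
The function $f$ is of class $C^3$, its Hessian is bounded, and its critical points are nondegenerate.
There is a symmetric $H_\infty\succ0$ such that $\nabla f(x)=H_\infty x+o(\abs x)$ as $\abs x\to\infty$.
\end{assumption}

Under \ref{ass:f}, the set $\Zcal$ is finite and $\abs{\nabla f}\ge c\dist(\cdot,\Zcal)$.
The next assumption is the usual condition for the step size to grow on linear functions \cite{chotard2012,toure2023,gissler2026}.

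\begin{assumption}\label{ass:lin}
We have $\E\xi^2>\abs w^2$.
\end{assumption}

The last one says that a slowly adapted step size decreases on the quadratic models.

\begin{assumption}\label{ass:cool}
For $H=H_\infty$ and for $H=\nabla^2f(x)$ with $x\in\Mcal$, every invariant probability $\pi$ of the frozen chain on $H$ satisfies $\int\abs p^2\dd\pi<d$.
\end{assumption}

\begin{proposition}\label{prop:cool}
Assume \ref{ass:f}. Then \ref{ass:cool} holds for any given $c_m>0$ if $c_\sigma$ is small enough, and for any given $c_\sigma\in(0,1]$ if $c_m$ is small enough.
\end{proposition}

For $\Scal\subset\Mcal$, let $\Conv(\Scal)$ be the event that, for some $x\in\Scal$,
\[
\limsup_{t\to\infty}\frac1t\log\big(\abs{m_t-x}+\sigma_t\big)\le-\frac{c_0}{d_\sigma}.
\]
Here $c_0>0$ is the constant of Lemma~\ref{lem:linear}. It depends neither on $d_\sigma$ nor on the initial state.
By \eqref{eq:basic}, the order $1/d_\sigma$ of this rate cannot be improved.

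\begin{theorem}[Selection of the limit]\label{thm:main}
Assume \ref{ass:f}--\ref{ass:cool} and fix any initial state $(m_0,\sigma_0,p_0)$.
For every $\gamma<\alpha$ and all large enough $d_\sigma$,
\[
\Prob\big(\Conv(\Mcal^*)\big)\ge1-d_\sigma^{-\gamma}.
\]
If $\Mcal^*$ is a single point and $\Mcal\ne\Mcal^*$, then
\[
\Prob\big(\Conv(\Mcal\setminus\Mcal^*)\big)=d_\sigma^{-\alpha+o(1)}\qquad\text{as }d_\sigma\to\infty.
\]
\end{theorem}

\begin{theorem}[Critical initial step size]\label{thm:threshold}
Assume \ref{ass:f}--\ref{ass:cool}. Fix $m_0$ and $p_0$, and let $d_\sigma\to\infty$ with $c_m\sigma_0\log d_\sigma\to\beta\in(0,\infty)$.
\begin{enumerate}[label=(\roman*)]
\item If $\beta>h_*$, then $\Prob(\Conv(\Mcal^*))\to1$.
\item If $m_0\in\Mcal\setminus\Mcal^*$ and $\beta<h(m_0)$, then $\Prob(\Conv(\Mcal\setminus\Mcal^*))\to1$.
\end{enumerate}
\end{theorem}

\subsection{Identification of the selected minima}

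Any local minimum can be made the unique global one by composing $f$ with an increasing function inside a small component of a sublevel set.
This leaves $e(\cdot)$ unchanged, and hence also $\Mcal^*$ and $\alpha$.
So the selection ignores depth. We now describe what it does measure.

A \emph{contour} is a connected component of a level set of $f$.
Let $M_f(x)$ be the maximum of $\abs{\nabla f}$ on the contour through $x$.
We show in Section~\ref{sec:geometry} that there is a continuous function $F$, constant on contours, such that
\[
\nabla F=\nabla f/M_f
\]
away from the contours that meet $\Zcal$.
It rises and falls with $f$, but its increment between two nearby contours is, to first order, the distance between them.
We call $F$ the \emph{width potential}.
For $d=1$, it is the sawtooth function $F(x)=\int_0^x\operatorname{sign}f'$.

\begin{theorem}[Energy and width]\label{thm:width}
Assume \ref{ass:f}.
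\begin{enumerate}[label=(\roman*)]
\item If $d=1$, then $E=\kappa(F-\min_\Mcal F)$. If moreover $f$ has exactly two local minima, at distances $R>r$ from its local maximum, then $\alpha=R/r-1$.
\item In any dimension, for fixed $f$ and $\mu$, we have $E/\kappa\to F-\min_\Mcal F$ as $\lambda\to\infty$, uniformly in the weights. If $F$ has a unique minimizer $x$ on $\Mcal$, then $\Mcal^*=\{x\}$ for large $\lambda$.
\item Let $d$, $\lambda$ and $w$ be arbitrary. Suppose that $f$ is an increasing function of $\abs{\cdot-x}$ on a ball $B(x,R)$, and that every other local minimum is within distance $r<R$ of the basin of $x$ for the gradient flow. Then $\Mcal^*=\{x\}$ and $\alpha\ge R/r-1$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Rastrigin function]\label{thm:rastrigin}
Let $f(x)=\sum_{j=1}^d\big(x_j^2+10-10\cos2\pi x_j\big)$.
For all $d$ and $\mu$ there is $\lambda_0$ such that, for $\lambda\ge\lambda_0$, \ref{ass:f} and \ref{ass:lin} hold and $\Mcal^*=\{0\}$.
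For such $\lambda$, and for $(c_m,c_\sigma)$ as in Proposition~\ref{prop:cool}, the algorithm therefore converges linearly to the global minimum from any fixed initial state, with probability $1-d_\sigma^{-\alpha+o(1)}$.
\end{theorem}

\section{Drift of the step size}\label{sec:drift}

Assumptions \ref{ass:f}--\ref{ass:cool} are in force until the end of Section~\ref{sec:proofmain}, and $D$ is always taken large enough.
An event is \emph{negligible} if its probability is $O(D^{-k})$ for every $k$, uniformly over the initial states and processes under consideration.

\subsection{Linear and quadratic models}

Consider a sequence of runs of \eqref{eq:m}, all driven by the same samples.
Each has a deterministic initial mean $m_0$ and a deterministic scale $s>0$, and the step sizes satisfy $\sigma_j/s\to1$ almost surely for each $j$.
We omit the index of the sequence and distinguish two types.
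\begin{itemize}
\item[(L)] $\dist(m_0,\Zcal)/s\to\infty$ and $e(m_0)\to e$.
\item[(Q)] $(m_0-x)/s\to z_0$, where either $s\to0$, $x\in\Zcal$ and $H=\nabla^2f(x)$, or $s\to\infty$, $x=0$ and $H=H_\infty$.
\end{itemize}
If $(m_0,s)$ leaves every compact subset of $\R^d\times(0,\infty)$, some subsequence is of type (L) or (Q).

\begin{lemma}\label{lem:models}
Fix $n$. Almost surely, the first $n$ rankings eventually agree with those for the function $y\mapsto e\cdot y$ in case (L), and with those of the frozen chain on $H$ started at $z_0$ in case (Q).
In case (Q), also $(m_n-x)/s\to z_n$.
\end{lemma}
\begin{proof}
Locally uniformly in $y$, we have $(f(m_0+sy)-f(m_0))/(s\abs{\nabla f(m_0)})\to e\cdot y$ in case (L), and $(f(x+sy)-f(x))/s^2\to y^\top Hy/2$ in case (Q).
The limit functions almost surely produce no ties. The claims follow by induction on $n$.
\end{proof}

The same argument shows that frozen chains are Feller.
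For $H$ invertible, let $z_\pm$ be the projections of $z$ on the positive and negative spectral subspaces of $H$, and put
\[
\varphi_H(z)=(\abs{z_+}^2-\abs{z_-}^2)/\abs z,\qquad\varphi_H(0)=0 .
\]
This function is homogeneous of degree one and equals $\abs z$ if $H\succ0$.
With $a_\pm=\abs{z_\pm^\top Hz_\pm}$,
\begin{equation}\label{eq:phiH}
\nabla\varphi_H(z)\cdot Hz=\frac{2(a_++a_-)}{\abs z}-\frac{(\abs{z_+}^2-\abs{z_-}^2)(a_+-a_-)}{\abs z^3}\ge\frac{a_++a_-}{\abs z}\ge c\abs z .
\end{equation}
Fix $\rho>0$ such that, for $x\in\Mcal$, the ball $B(x,2\rho)$ contains no other critical point and $(m-x)\cdot e(m)\ge c\abs{m-x}$ for $0<\abs{m-x}\le\rho$.
Fix $R$ such that $\dist(m,\Zcal)\ge1$ and $m\cdot e(m)\ge c\abs m$ for $\abs m\ge R$.

\begin{lemma}\label{lem:Phi}
There are a Lipschitz function $\Phi\ge0$ and $c_1>0$ such that the following holds for every $n$.
In case (Q), $(\Phi(m_n)-\Phi(m_0))/s\to\varphi_H(z_n)-\varphi_H(z_0)$ almost surely.
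In case (L), this ratio converges almost surely along a subsequence to a variable with mean at most $-c_1n$.

The statement for case (L) also holds with $\Phi$ replaced by $\abs{\cdot-x}$ if $x\in\Mcal$ and $\abs{m_0-x}\le\rho$, and by $\abs\cdot$ if $\abs{m_0}\ge R$.
\end{lemma}
\begin{proof}
Take smooth cutoffs $\chi_x$, $x\in\Zcal$, and $\chi_\infty$ with disjoint supports, equal to one near $x$ and near infinity. Put
\[
\Phi_0(m)=\sum_{x\in\Zcal}\chi_x(m)\,\varphi_{\nabla^2f(x)}(m-x)+\chi_\infty(m)\abs m .
\]
By \eqref{eq:phiH} and \ref{ass:f}, $\nabla\Phi_0\cdot e\ge c$ outside a compact set disjoint from $\Zcal$.
Let $\theta$ be smooth, nondecreasing and eventually constant, with $\theta'(f)=1$ on that compact set.
For large constants $A_1$ and $A_2$, the function $\Phi=\Phi_0+A_1\theta(f)+A_2$ is nonnegative and Lipschitz, and satisfies $\nabla\Phi\cdot e\ge c$ and $\lVert\nabla^2\Phi\rVert\le C/\dist(\cdot,\Zcal)$ off $\Zcal$.

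In case (Q), the term $\theta(f)$ contributes $o(1)$ to the ratio, and we use the homogeneity of $\varphi_H$.
In case (L), extract a subsequence with $\nabla\Phi(m_0)\to v$.
By the Hessian bound, the ratio tends to $c_m\,v\cdot(Y_1+\dots+Y_n)$, where each $Y_j$ has the law of $Y_e$.
Its mean is $nc_m(\E\xi)\,v\cdot e$.
This argument uses only the two derivative bounds, so it applies to the other functions.
\end{proof}

\subsection{The frozen chains}

Let $b(z)$ be the mean of $Y_1$ for the frozen chain on $H$ started at $z$. It is bounded and continuous.
For $H\succ0$, the next lemma is \cite[Proposition 4.17]{gissler2024}, as used in \cite{gissler2026}.

\begin{lemma}\label{lem:sign}
If $v$ is a unit eigenvector of $H$ with eigenvalue $\eta$, then $v\cdot b(z)$ has the sign of $-\eta\,v\cdot z$.
\end{lemma}
\begin{proof}
Let $q(y)=y^\top Hy$, and let $\omega(a)$ be the expected weight of a candidate given that its value is $a$, ranks above $\mu$ having weight zero.
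The weights are nonincreasing in the rank and not all equal, so $\omega$ is strictly decreasing on the range of $q$.
We have $b(z)=\lambda\E[U\omega(q(z+U))]$ with $U$ standard Gaussian.
If $U'$ is the reflection of $U$ across $v^\perp$, then
\[
v\cdot b(z)=\tfrac\lambda2\,\E\big[(v\cdot U)\big(\omega(q(z+U))-\omega(q(z+U'))\big)\big],
\]
and $q(z+U)-q(z+U')=4\eta(v\cdot z)(v\cdot U)$.
\end{proof}

\begin{lemma}\label{lem:feller}
Let $P$ be a Feller kernel on a Euclidean space, and let $G$ be continuous with $G\le-\delta<0$ outside a compact set.
Suppose that $\pi(G)<0$ for every invariant probability $\pi$, if there is any.
Then $\sup\sum_{j<n}P^jG\to-\infty$ as $n\to\infty$.
\end{lemma}
\begin{proof}
Otherwise there are measures $\nu_k=n_k^{-1}\sum_{j<n_k}P^j(x_k,\cdot)$ with $n_k\to\infty$ and $\liminf\nu_k(G)\ge0$.
We may assume that they converge vaguely to a measure $\nu$ of mass at most one.
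For continuous compactly supported $g\ge0$, we have $\nu(Pg)\le\liminf\nu_k(Pg)=\nu(g)$.
Since $\nu P$ and $\nu$ have equal mass, $\nu P=\nu$.
The positive part of $G+\delta$ has compact support, so $\nu(G+\delta)\ge\limsup\nu_k(G+\delta)\ge\delta$.
Hence $\nu\ne0$ and $\nu(G)\ge0$, a contradiction.
\end{proof}

Let $B=2/c_\sigma$. For the algorithm and for the frozen chains, put
\[
S_n=\sum_{j=1}^n(\abs{p_j}^2-d)+B(\abs{p_n}^2-\abs{p_0}^2).
\]
Since $(1+B)(1-c_\sigma)-B\le-1$, \eqref{eq:basic} gives, for $n\ge1$,
\begin{equation}\label{eq:Sn}
S_n\le C\sum_{j=1}^n\abs{\bU_j}^2-\abs{p_0}^2,\qquad\text{and so}\qquad\E S_n\le C_0n .
\end{equation}

\begin{lemma}\label{lem:frozen}
Consider the frozen chain on $H$, and take suprema over its initial state.
\begin{enumerate}[label=(\roman*)]
\item If $H$ has a negative eigenvalue, then $\sup\E[\varphi_H(z_n)-\varphi_H(z_0)]\to-\infty$.
\item If $H$ is one of the matrices of \ref{ass:cool} and $A$ is large enough, then $\sup\E[S_n+A(\abs{z_n}-\abs{z_0})]\to-\infty$.
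\end{enumerate}
\end{lemma}
\begin{proof}
The function $G_H(z)=\E_z\varphi_H(z_1)-\varphi_H(z)$ is bounded and continuous.
By \eqref{eq:phiH} and the argument for case (L), its upper limit at infinity is negative.
We also use that an integrable difference of two identically distributed variables has mean zero, as truncation shows.

(i) Let $v$ be a unit eigenvector with negative eigenvalue.
The variable $v\cdot z_1$ takes both signs with positive probability, so Lemma~\ref{lem:sign} gives $\E_z\abs{v\cdot z_1}>\abs{\E_z\,v\cdot z_1}\ge\abs{v\cdot z}$ for every $z$.
Thus $z_t$ has no invariant probability, and Lemma~\ref{lem:feller} applies to $G_H$.

(ii) The continuous function $G(z,p)=\E_{z,p}S_1+AG_H(z)$ is at most $C_0-\abs p^2+AG_H(z)$.
For large $A$, it is at most $-1$ outside a compact set.
If $\pi$ is invariant, then $\pi(G)=\int\abs p^2\dd\pi-d<0$. So Lemma~\ref{lem:feller} applies again.
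\end{proof}

\subsection{A Lyapunov function for the algorithm}

For a constant $A$ and for $x\in\Mcal$, define
\[
\hat\sigma_t=\sigma_te^{B\abs{p_t}^2/D},\qquad
\Psi_t=\hat\sigma_t+\frac AD\Phi(m_t),\qquad
\Psi^x_t=\hat\sigma_t+\frac AD\abs{m_t-x}.
\]
Note that $\hat\sigma_n=\hat\sigma_0e^{S_n/D}$. The normalized increment of $\Psi$ is therefore
\begin{equation}\label{eq:Z}
Z:=\frac{D(\Psi_n-\Psi_0)}{\hat\sigma_0}=D(e^{S_n/D}-1)+A\,\frac{\Phi(m_n)-\Phi(m_0)}{\hat\sigma_0}.
\end{equation}
Let $\Xi=C(1+\sum_{j\le n}\abs{\bU_j}^2)$, with $C$ large given $A$ and $n$. By \eqref{eq:Sn}, for every initial state,
\begin{equation}\label{eq:dom}
\max_{j\le n}\sigma_j\le\hat\sigma_0e^{\Xi/D},\qquad
A\abs{\Phi(m_n)-\Phi(m_0)}\le\hat\sigma_0\,\Xi e^{\Xi/D},\qquad Z\le\Xi e^{\Xi/D}.
\end{equation}

\begin{proposition}\label{prop:drift}
There are $A,M,r,s_0>0$, an integer $n$ and a compact set $\mathsf C\subset\R^d\times(2s_0,\infty)\times\R^d$ such that the following holds for all large $D$.
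\begin{enumerate}[label=(\roman*)]
\item If $(m_0,\sigma_0,p_0)\notin\mathsf C$, then $\E\max(Z,-M)\le-1$. In particular $\E\Psi_n\le\Psi_0-\hat\sigma_0/D$.
\item If $x\in\Mcal$, $\abs{m_0-x}\le\rho$ and $\sigma_0\le2s_0$, then $\E\Psi^x_n\le\Psi^x_0-\hat\sigma_0/D$.
\item If $\dist(m_0,\Zcal)\ge r\sigma_0$, then $\E\min\big(D\log(\sigma_n/\sigma_0),M\big)\ge1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $A\ge(C_0+2)/c_1$, large enough for Lemma~\ref{lem:frozen}(ii).
Lemma~\ref{lem:frozen} then shows that, for all large $n$ and each matrix $H\succ0$ arising in case (Q),
\begin{equation}\label{eq:frozen}
\sup\E\big[S_n+A(\varphi_H(z_n)-\varphi_H(z_0))\big]\le-2 .
\end{equation}
The same holds when $H$ has a negative eigenvalue, after increasing $A$.
Indeed, $z_t$ then has no invariant probability, and $C_0+AG_H\le-1$ outside a compact set, so Lemma~\ref{lem:feller} applies to $C_0+AG_H$.
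We prove that each statement holds for all large $n$.

(i) Otherwise there is a sequence with $D\to\infty$, $M\to\infty$, initial states that leave every compact set, and $\E\max(Z,-M)>-1$.
By \eqref{eq:dom} and Fatou's lemma, it suffices to find a subsequence along which $Z$ converges almost surely to a variable of mean at most $-2$.
If $\abs{p_0}\to\infty$, then $Z\to-\infty$ by \eqref{eq:Sn}--\eqref{eq:dom}.
If not, we may assume that $p_0$ converges.
Then $\sigma_j/\sigma_0\to1$ and $\hat\sigma_0/\sigma_0\to1$, and a subsequence is of type (L) or (Q) with $s=\sigma_0$.
By Lemmas~\ref{lem:models} and \ref{lem:Phi}, the limit of $Z$ has mean at most $(C_0-Ac_1)n\le-2$ in case (L).
In case (Q), its mean is at most $-2$ by \eqref{eq:frozen}.

(ii) Repeat the proof with $\abs{\cdot-x}$ in place of $\Phi$, for a sequence with $\sigma_0\to0$ and $\abs{m_0-x}\le\rho$.

(iii) We have $D\log(\sigma_n/\sigma_0)=\sum_{j=1}^n(\abs{p_j}^2-d)\ge-dn$.
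Consider a sequence of counterexamples with $D,M,r\to\infty$.
If $(1-c_\sigma)\abs{p_0}\to\infty$, this sum tends to $+\infty$.
Otherwise we may assume that $(1-c_\sigma)p_0\to q$ and that the sequence is of type (L).
Then $p_j\to(1-c_\sigma)^{j-1}q+p_j^0$, where $p^0_j$ is the path started from zero on a linear function.
Since $\E p_j^0$ is bounded, the limit of the sum has mean at least $\sum_{j\le n}(\E\abs{p^0_j}^2-d)+\abs q^2-C\abs q$, with $C$ independent of $n$.
Moreover, by \ref{ass:lin},
\[
\lim_{j\to\infty}\E\abs{p_j^0}^2=d-1+\frac1{\abs w^2}\Big(\operatorname{Var}\xi+\frac{2-c_\sigma}{c_\sigma}(\E\xi)^2\Big)>d .
\]
For large $n$ the mean is thus at least $2$, whatever $q$ is. In both cases Fatou's lemma gives a contradiction.
\end{proof}

We fix these constants, call the multiples of $n$ \emph{block times}, and enlarge $R$ so that $\abs m\le R$ on $\mathsf C$.
We may still decrease $s_0$.

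\subsection{Cooling, confinement and linear convergence}

\begin{lemma}\label{lem:cooling}
Let $\Psi_0\le s\le s_0$, $\varepsilon\in(0,1]$ and $\vartheta=\inf\{t:\sigma_t>(1+\varepsilon)s\}$. Then
\[
\Prob(\vartheta<\infty)\le C(1+\varepsilon)^{-cD}\qquad\text{and}\qquad\E\sum_{t<\vartheta}\sigma_t\le CD .
\]
\end{lemma}
\begin{proof}
Before $\vartheta$ the state is outside $\mathsf C$.
Proposition~\ref{prop:drift}(i) gives $\E\sum_{kn<\vartheta}\hat\sigma_{kn}\le D\Psi_0$, and the second claim follows from \eqref{eq:dom}.

For a state outside $\mathsf C$, put $Z'=\max(Z,-M)$ and $\theta=\hat\sigma_0/\Psi_0\le1$, so that $\Psi_n/\Psi_0\le1+\theta Z'/D$.
Enlarging $\Xi$, we have $\abs{Z'}\le\Xi e^{\Xi/D}$ and hence $1+\abs{Z'}/D\le e^{2\Xi/D}$.
For a small constant $a>0$ and $aD\ge2$, Taylor's formula gives
\[
\E(\Psi_n/\Psi_0)^{aD}\le1-a\theta+a^2\theta^2\,\E\big[\Xi^2e^{2\Xi/D+2a\Xi}\big]\le1 .
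\]
So $\Psi^{aD}$ is a supermartingale along block times, up to the first one that is at least $\vartheta$.
At that time $\Psi\ge(1+\varepsilon)se^{-dn/D}$ by \eqref{eq:basic}. The maximal inequality gives the first claim.
\end{proof}

\begin{lemma}\label{lem:confine}
Let either $x\in\Mcal$ and $(\rho_1,\rho_2)=(\rho/2,\rho)$, or $x=0$ and $\rho_1=R<\rho_2$.
Suppose that $\abs{m_0-x}\le\rho_1$ and that $\sigma_t\le s\le2s_0$ before a stopping time $\vartheta$.
If $s_0$ is small enough, then
\[
\Prob\big(\abs{m_t-x}\ge\rho_2\text{ for some }t\le\vartheta\big)\le e^{-c(\rho_2-\rho_1)/s}\Big(1+\frac Cs\,\E\sum_{t<\vartheta}\sigma_t\Big).
\]
\end{lemma}
\begin{proof}
Let $\Delta=(\abs{m_{t+1}-x}-\abs{m_t-x})/\sigma_t$, so that $\abs\Delta\le c_m\abs{\bU_{t+1}}$.
If $t<\vartheta$ and $\rho_1\le\abs{m_t-x}\le\rho_2$, then $\E[\Delta\mid\Fcal_t]\le-c_1/2$ for $s_0$ small, by case (L) of Lemma~\ref{lem:Phi}.
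For small $a$, the process $\exp(a(\abs{m_t-x}-\rho_1)/s)$ then has nonpositive drift in this shell.
Inside $B(x,\rho_1)$ it is at most one and its drift is at most $C\sigma_t/s$.
Optional stopping ends the proof.
\end{proof}

\begin{lemma}\label{lem:linear}
There is $c_0>0$ such that, for $x\in\Mcal$, the event $\Conv(\{x\})$ holds almost surely on the event that $\abs{m_t-x}\le\rho$ and $\sigma_t\le2s_0$ for all large $t$.
\end{lemma}
\begin{proof}
Let $\delta=1/(4dn)$ and $\mathcal L_t=(1+\delta)\log\Psi^x_t-\delta\log\sigma_t\ge\log\Psi^x_t$.
Consider a state with $\abs{m-x}\le\rho$ and $\sigma\le2s_0$.
By Proposition~\ref{prop:drift}(ii), the $n$-step drift of $\log\Psi^x$ is at most $-\hat\sigma/(D\Psi^x)$.
If $\abs{m-x}\ge r\sigma$, Proposition~\ref{prop:drift}(iii) shows that the drift of $\mathcal L$ is at most $-\delta/D$.
Otherwise $\hat\sigma/\Psi^x\ge1/2$, and by \eqref{eq:basic} the drift is at most $(-1/2+\delta dn)/D\le-\delta/D$.

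Both $\Psi^x_{t+1}/\Psi^x_t$ and its inverse are at most $(1+C\abs{\bU_{t+1}})\exp\abs{\log(\hat\sigma_{t+1}/\hat\sigma_t)}$.
Hence $\abs{\mathcal L_{t+1}-\mathcal L_t}\le C(1+\abs{p_t}^2+\abs{\bU_{t+1}}^2)$, which is bounded in $L^2$ by \eqref{eq:basic}.
These increments are therefore $o(t)$ almost surely, and the strong law for martingales with $L^2$-bounded increments applies along block times.
On the event considered, it gives $\limsup\mathcal L_t/t\le-\delta/(nD)$.
\end{proof}

On $\mathsf C$ we have no information on the drift, and the algorithm might stay there for a time exponential in $D$.
The next lemma shows that it nevertheless enters the region of small step sizes in a controlled way.

\begin{lemma}\label{lem:entry}
Fix the initial state. Let $T$ be the first block time with $\hat\sigma_T\le s_0/2$ and $\abs{m_T}\le R$.
There is $s_1>0$, independent of $D$, such that $T<\infty$ and $\sigma_T>s_1$ outside a negligible event.
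\end{lemma}
\begin{proof}
Start from a state of $\mathsf C$, and suppose that at each step all the samples fall in the ball of radius $\delta$ centred at $-2\delta m_t/\abs{m_t}$, using any unit vector if $m_t=0$.
Each such step has probability $c(\delta)>0$, and gives $\abs{Y_{t+1}}\le3\delta$ and $\abs{m_{t+1}}\le\max(\abs{m_t},8c_m\delta\sigma_t)$.
For small $\delta$, \eqref{eq:basic} shows that $\abs{p_t}^2\le d/2$ after a bounded number of steps.
So $\sigma_t$ stays bounded, $\abs{m_t}\le R$, and $T\le CD$.
From any state of $\mathsf C$, therefore, $\Prob(T\le CD)\ge e^{-CD}$.
It follows that the expected number of block times before $T$ spent in $\mathsf C$ is at most $e^{CD}$.
On $\mathsf C$, the drift of $\Psi$ is at most $(C-\hat\sigma)/D$ by \eqref{eq:dom}.
With Proposition~\ref{prop:drift}(i), we get
\begin{equation}\label{eq:occupation}
\E\sum_{kn<T}\sigma_{kn}\le e^{C_2D}.
\end{equation}

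For a multiple $N_0$ of $n$, call a block time $u$ \emph{bad} if $\sigma_{u+N_0}<\sigma_u$ although $\dist(m_t,\Zcal)\ge r\sigma_t$ at all block times $t\in[u,u+N_0)$.
The truncated increments in Proposition~\ref{prop:drift}(iii) lie in $[-dn,M]$.
The Azuma--Hoeffding inequality thus gives $\Prob(u\text{ is bad}\mid\Fcal_u)\le e^{-c_2N_0}$.
Take $k_0=(C_2+1)/c_2$ and $N_0=n\lceil k_0D/n\rceil$, and choose $s_1$ with
\[
s_1e^{(1+B)d(k_0+2)}\le\min(s_0/2,\ 1/r,\ \sigma_0).
\]

Let $T'$ be the first block time with $\sigma_{T'}\le s_1$.
By \eqref{eq:occupation}, $\min(T,T')<\infty$ almost surely, so it suffices to bound $\Prob(T'\le T)$.
Suppose $T'\le T$. By \eqref{eq:basic}, $T'>N_0$, and every block time $t\in[T'-N_0,T')$ satisfies $s_1<\sigma_t\le s_1e^{d(k_0+1)}$.
As $\sigma_{t-n}>s_1$ too,
\[
\abs{p_t}^2/D\le dn/D+\log(\sigma_t/\sigma_{t-n})\le d(k_0+2),
\]
so $\hat\sigma_t\le\min(s_0/2,1/r)$.
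Since $t<T$, this forces $\abs{m_t}>R$, and then $\dist(m_t,\Zcal)\ge1\ge r\sigma_t$.
Hence $u=T'-N_0$ is a bad block time with $u<T$ and $\sigma_u>s_1$.
By \eqref{eq:occupation}, the expected number of such times is at most $e^{C_2D-c_2N_0}/s_1\le e^{-D}/s_1$.
\end{proof}

\section{Metastability of an adaptive chain}\label{sec:meta}

An \emph{$s$-process} is a solution of \eqref{eq:m} in which $m_0$ is deterministic and the $\sigma_t$ are arbitrary $\Fcal_t$-measurable variables with $\abs{\log(\sigma_t/s)}\le s$.
Conditionally on its past, an $s$-process restarted at a stopping time is again an $s$-process.
All estimates in this section hold for small $s$, uniformly over $s$-processes. We put
\[
r_s=s^{1/3},\qquad\Theta=e^{1/(c_ms)},
\]
and we say that the process \emph{visits} $\Scal\subset\Mcal$ at time $t$ if $\dist(m_t,\Scal)\le r_s$.

\subsection{Transitions between minima}

\begin{lemma}\label{lem:return}
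For integers $u,v\ge0$, the probability that an $s$-process does not visit $\Mcal$ during $[u,u+v]$ is at most $C\exp(C\Phi(m_0)/s+Cu-cv)$.
\end{lemma}
\begin{proof}
If $s\to0$ and $\dist(m_0,\Mcal)>r_s$, a subsequence is of type (L), or of type (Q) at a critical point that is not a minimum.
By Lemmas~\ref{lem:Phi} and \ref{lem:frozen}(i), there is thus $n'$ such that $\E[\Phi(m_{n'})-\Phi(m_0)]\le-s$ whenever $s$ is small and $\dist(m_0,\Mcal)>r_s$.
Since $\abs{\Phi(m_{t+1})-\Phi(m_t)}\le Cs\abs{\bU_{t+1}}$, we get $\E e^{a(\Phi(m_{n'})-\Phi(m_0))/s}\le e^{-a/2}$ for these $m_0$ and a small $a>0$.
For any $m_0$ we have $\E e^{a\Phi(m_u)/s}\le e^{a\Phi(m_0)/s+Cu}$.
Iterate the first bound from time $u$ and use $\Phi\ge0$.
\end{proof}

Let $L\ge1$, and let the process start within $3r_s$ of a point $J_0\in\Mcal$.
Put $\tau_0=0$. Let $\tau_{k+1}$ be the first time $t\ge\tau_k+L/s$ at which the process visits $\Mcal$, and let $J_{k+1}$ be the minimum visited.

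\begin{proposition}\label{prop:transition}
For every $\varepsilon>0$ there is $L$ such that, for small $s$, every $s$-process started within $2r_s$ of $x\in\Mcal$ satisfies $\Prob(\tau_1>s^{-2})\le e^{-c/s^2}$ and
\begin{equation}\label{eq:transition}
\Theta^{-V(x,y)-\varepsilon}\le\Prob(J_1=y)\le\Theta^{-V(x,y)+\varepsilon}\qquad(y\in\Mcal,\ y\ne x).
\end{equation}
\end{proposition}
\begin{proof}
The bound on $\tau_1$ follows from Lemma~\ref{lem:return}.
We may assume that $\varepsilon$ is smaller than all costs between distinct minima.

\emph{Upper bound.} We show that, for any fixed $L$ and any start within $3r_s$ of $x$,
\begin{equation}\label{eq:upper}
\Prob(y\text{ is visited at some time }t\le\tau_1)\le\Theta^{-V(x,y)+\varepsilon}.
\end{equation}
By Lemma~\ref{lem:return}, there is $L'$ with $\Prob(\tau_1>L'/s)\le\Theta^{-V(x,y)}$.
The function $v=V(x,\cdot)$ is $\kappa$-Lipschitz.
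At a point $z\notin\Zcal$ where it is differentiable, the triangle inequality gives $\nabla v(z)\cdot u\le\ell(z,u)$ for all $u$, that is, $\nabla v(z)\in K(e(z))$.
Take a smooth $\theta$ within $\varepsilon/8$ of the identity, with $0\le\theta'\le1$ and $\theta'=0$ near the finite set $v(\Zcal)$.
Then $\theta\circ v$ is constant near each critical point, and its gradient still lies in $K(e(z))$ almost everywhere.

Let $g$ be a mollification of $\theta\circ v$ at a small scale $\delta$.
It is $\kappa$-Lipschitz, has a bounded Hessian, and its gradient vanishes on a neighbourhood of $\Zcal$ that does not depend on $\delta$.
The derivative of $e(\cdot)$ is bounded away from $\Zcal$, so Jensen's inequality gives $\Hcal(e(z),\nabla g(z))\le C\delta$ for $z\notin\Zcal$.
By Taylor's formula, case (L) of Lemma~\ref{lem:models} and dominated convergence, for small $s$,
\[
\E\big[\Theta^{g(m_{t+1})-g(m_t)}\mid\Fcal_t\big]\le e^{2C\delta},
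\]
whatever the value of $m_t$.
By the maximal inequality, $y$ is visited by time $L'/s$ with probability at most $e^{2C\delta L'/s}\Theta^{g(x)-g(y)+4\kappa r_s}$.
Since $g(y)-g(x)\ge V(x,y)-\varepsilon/4-2\kappa\delta$, taking $\delta$ small proves \eqref{eq:upper}.

\emph{Lower bound.} We steer the process along a path and bound the relative entropy, as in \cite{dupuis1997}.
Let $I(e,\cdot)$ be the Legendre transform of $\Hcal(e,\cdot)$.
For a unit vector $v$, the maximizer $\zeta$ of $\zeta\cdot v$ on $K(e)$ satisfies $\Hcal(e,\zeta)=0$ and $\nabla_\zeta\Hcal(e,\zeta)=av$, where $a=a(e,v)$ lies in a fixed compact subset of $(0,\infty)$.
Then $I(e,av)=\zeta\cdot av$.
Take a nearly optimal path from $x$ to $y$ and run it at speed $a$.
This gives a Lipschitz path $\gamma\colon[0,T_0]\to\R^d$, which spends zero time in $\Zcal$, with
\[
\int_0^{T_0}I(e(\gamma),\gamma')\,\dd u\le V(x,y)+\varepsilon/2 .
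\]
Let $k=\lceil T_0/(c_ms)\rceil$, $\eta=T_0/k$ and $b_t=(\gamma((t+1)\eta)-\gamma(t\eta))/(c_m\sigma_t)$. The vectors $b_t$ are bounded.
We choose $L$ so that $k\le L/s$ for all pairs $(x,y)$.

Put $\Lambda_t(\zeta)=\log\E[e^{\zeta\cdot Y_{t+1}}\mid\Fcal_t]$. For every $a>0$,
\[
a\abs\zeta-C_a\le\Lambda_t(\zeta)\le\log\E e^{\abs\zeta\abs{\bU_1}},
\]
where the lower bound comes from the event that $\zeta\cdot U^i_{t+1}\ge a\abs\zeta$ for all $i$.
So $\zeta\cdot b_t-\Lambda_t(\zeta)$ has a uniformly bounded maximizer $\zeta_t$ and a uniformly bounded maximum $I_t$.
This remains true near critical points.
Define $\Q$ on $\Fcal_k$ by the density $\prod_{t<k}\exp(\zeta_t\cdot Y_{t+1}-\Lambda_t(\zeta_t))$.
Under $\Q$, the step $Y_{t+1}$ has conditional mean $b_t$ and bounded conditional variance.
Therefore $m_t-m_0-\gamma(t\eta)+x$ is a $\Q$-martingale with second moment $O(s)$.
The event $\mathcal A=\{\abs{m_k-y}\le3r_s\}$ thus has $\Q(\mathcal A)\to1$.

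For almost every $u\in[0,T_0]$ and $t=\lfloor u/\eta\rfloor$, we have $b_t\to\gamma'(u)$ and $m_t\to\gamma(u)\notin\Zcal$ in $\Q$-probability.
By case (L) of Lemma~\ref{lem:models}, $\Lambda_t\to\Hcal(e(\gamma(u)),\cdot)$ locally uniformly, and so $I_t\to I(e(\gamma(u)),\gamma'(u))$, both in $\Q$-probability.
Bounded convergence gives
\[
\operatorname{Ent}(\Q\mid\Prob)=\E_\Q\sum_{t<k}I_t\le\frac{V(x,y)+\varepsilon/2+o(1)}{c_ms}.
\]
The entropy inequality $\Q(\mathcal A)\log(1/\Prob(\mathcal A))\le\operatorname{Ent}(\Q\mid\Prob)+\log2$ yields $\Prob(\mathcal A)\ge2\Theta^{-V(x,y)-\varepsilon}$.
On $\mathcal A$, restart the process at time $k\le\tau_1$.
By \eqref{eq:upper}, with probability at least $1/2$ it visits no minimum other than $y$ up to its first visit to $\Mcal$ at or after time $k+L/s$.
That visit is not earlier than $\tau_1$, so $J_1=y$.
\end{proof}

\subsection{The sequence of visited minima}

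The sequence $(J_k)$ is not a Markov chain, but it can be compared with one.
For $x\in\Mcal\setminus\Mcal^*$, let
\[
\Scal_x=\{y\in\Mcal\setminus\Mcal^*:h(y)\ge h(x)\}.
\]

\begin{lemma}\label{lem:labels}
For every $\varepsilon>0$ there is $L$ such that, for small $s$ and $x\in\Mcal\setminus\Mcal^*$, the sequence $(J_k)$ of an $s$-process started within $2r_s$ of $\Mcal$ has the following properties, conditionally on its past.
\begin{enumerate}[label=(\roman*)]
\item From $x$, it reaches $\Mcal^*$ before returning to $x$ with probability between $\Theta^{-h(x)-\varepsilon}$ and $\Theta^{-h(x)+\varepsilon}$.
\item From $\Mcal^*$, its expected number of visits to $x$ before returning to $\Mcal^*$ is at most $\Theta^{-E(x)+\varepsilon}$.
\item From $\Scal_x$, its expected number of visits to $y\notin\Mcal^*\cup\Scal_x$ before returning to $\Mcal^*\cup\Scal_x$ is at most $\Theta^{h(y)-h(x)+\varepsilon}$.
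\item If $\Mcal^*=\{x^*\}$, then from $x^*$ it reaches $x$ before returning to $x^*$ with probability at least $\Theta^{-E(x)-h(x)-\varepsilon}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Proposition~\ref{prop:transition} with a tolerance $\varepsilon'$ much smaller than $\varepsilon$.
Let $\mathcal P$ be the compact set of stochastic matrices on $\Mcal$ whose off-diagonal entries satisfy the resulting bounds \eqref{eq:transition}.
Each quantity in the statement has the form $\E\sum_{k=1}^{k_\Rcal}\phi(J_k)$, where $k_\Rcal=\inf\{k\ge1:J_k\in\Rcal\}$.
Let $u_P(y)$ be the same quantity for the Markov chain with matrix $P\in\mathcal P$ started at $y$, so that $u_P=P(\phi+\ind_{\Rcal^c}u_P)$.
Choose $P$ maximizing $\sum_yu_P(y)$.
Then $P'(\phi+\ind_{\Rcal^c}u_P)\le u_P$ for all $P'\in\mathcal P$.
Otherwise, replacing one row of $P$ by that of $P'$ and iterating the inequality would increase $u_P$, strictly at that row.
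Hence $\sum_{j=1}^{\min(k,k_\Rcal)}\phi(J_j)+\ind_{\{k<k_\Rcal\}}u_P(J_k)$ is a supermartingale.
As $k_\Rcal$ has geometric tails, our quantity is at most $u_P(J_0)$.
Replacing $\phi$ by $-\phi$ gives a lower bound of the same kind.
It is therefore enough to treat Markov chains with $P\in\mathcal P$.

By the matrix-tree theorem \cite{chaiken1982}, the principal minor of $I-P$ indexed by $\Mcal\setminus\Rcal$ equals the sum of $\prod_{y\notin\Rcal}P(y,\mathsf f(y))$ over $\Rcal$-forests.
This sum is $\Theta^{-W(\Rcal)+O(\varepsilon')}$.
By Cramer's rule, the invariant probability $\pi$ and the Green function $\mathsf G$ of the chain killed on $\Mcal^*$ satisfy
\[
\pi(y)=\Theta^{-E(y)+O(\varepsilon')},\qquad\mathsf G(x,x)=\Theta^{h(x)+O(\varepsilon')}.
\]
The probability in (i) is $1/\mathsf G(x,x)$.
If $u(y)$ is the expectation in (ii) for a start at $y$, then $\pi(x)=\sum_{y\in\Mcal^*}\pi(y)u(y)$, which gives (ii).
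If $u$ is the expectation in (iii) for a start at $x'\in\Scal_x$, then $\mathsf G(x',x')\,u\le\mathsf G(x',y)\le\mathsf G(y,y)$, which gives (iii).
The probability in (iv) is $\pi(x)/(\pi(x^*)\mathsf G(x,x))$.
\end{proof}

\subsection{Behaviour on the time scale of the damping}

Put
\[
N=\lfloor D/\log^7D\rfloor,\qquad s_{\min}=1/\log^2D,\qquad s(\beta)=\beta/(c_m\log D).
\]
Let $\Miss(\Scal)$ be the event that the process does not visit $\Scal$ during $[N,2N]$.
We call $(\Scal,\beta,\gamma)$ \emph{stable} if, for large $D$ and all $s\in[s_{\min},s(\beta)]$, every $s$-process started within $2r_s$ of $\Scal$ satisfies $\Prob(\Miss(\Scal))\le D^{-\gamma}$.

\begin{proposition}\label{prop:rounds}
\begin{enumerate}[label=(\alph*)]
\item The triple $(\Mcal^*,\beta,\gamma)$ is stable for all $\beta>0$ and $\gamma<\alpha$.
\item If $s\sim s(\beta)$ with $\beta>h_*$, and $\abs{m_0}\le\log^2D$, then $\Miss(\Mcal^*)$ is negligible.
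\item If $x\in\Mcal\setminus\Mcal^*$ and $\beta<h(x)$, then $(\Scal_x,\beta,\gamma)$ is stable for some $\gamma>0$.
\item Let $\Mcal^*=\{x^*\}$, $x\ne x^*$ and $\gamma>E(x)/h(x)$. There is $\beta\in(0,h(x))$ such that, if $s\sim s(\beta)$ and $D$ is large, every $s$-process started within $2r_s$ of $x^*$ visits $\Scal_x$ by time $N$ with probability at least $D^{-\gamma}$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use Lemma~\ref{lem:labels} with a small $\varepsilon$.
By Proposition~\ref{prop:transition}, outside a negligible event, $\tau_{k+1}-\tau_k\le s^{-2}$ for all $k\le2N$.
Then at least $\lfloor Ns^2\rfloor$ of the $\tau_k$ fall in $[N,2N]$, and some minimum occurs at least $N_1=\lfloor Ns^2\rfloor/\#\Mcal=D^{1-o(1)}$ times among the corresponding $J_k$.
By Lemma~\ref{lem:labels}(i), for any fixed $c>0$:
\begin{itemize}
\item[($*$)] if $\Theta^{h(y)+\varepsilon}\le D^{1-c}$, the event that $(J_k)$, from a given index on, visits $y$ at least $D^{1-c/2}$ times before its next visit to $\Mcal^*$ is negligible.
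\end{itemize}

(a) On $\Miss(\Mcal^*)$, an excursion from $\Mcal^*$ that starts at an index $k<N$ visits some $y\notin\Mcal^*$ at least $N_1$ times.
If $\Theta^{h(y)+2\varepsilon}\le D$, this is negligible by ($*$).
Otherwise, Markov's inequality and Lemma~\ref{lem:labels}(ii) bound its probability by
\[
\frac N{N_1}\Theta^{-E(y)+\varepsilon}\le D^{-\frac{E(y)-\varepsilon}{h(y)+2\varepsilon}+o(1)} .
\]

(b) By Lemma~\ref{lem:return}, the process visits $\Mcal$ before time $N$ outside a negligible event. Start the sequence $(J_k)$ at the first visit.
Here $\Theta=D^{1/\beta+o(1)}$, so ($*$) applies to every $y\notin\Mcal^*$. A union bound over the indices concludes.

(c) We have $\Theta\ge D^{1/\beta}$. Let $\Rcal=\Mcal^*\cup\Scal_x$.
By Lemma~\ref{lem:labels}(i), the probability that, for some $k<N$, we have $J_k\in\Scal_x$ and the next visit to $\Rcal$ is in $\Mcal^*$, is at most $N\Theta^{-h(x)+\varepsilon}\le D^{-c}$.
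Outside this event, $\Miss(\Scal_x)$ requires an excursion from $\Rcal$ that starts in $\Scal_x$ at an index $k<N$ and has length at least $N_1$.
By Lemma~\ref{lem:labels}(iii), this has probability at most $(N/N_1)\Theta^{-c}\le D^{-c/\beta+o(1)}$.

(d) Keep $\Rcal=\Mcal^*\cup\Scal_x$, and take $\beta<h(x)$ larger than $h(y)$ for all $y\notin\Rcal$.
Let $0=k_0<k_1<\cdots$ be the indices with $J_k\in\Rcal$, and let $N_2=\lfloor Ns^2/3\rfloor$.
Let $q$ be the probability that $J_k\in\Scal_x$ for some $k\le3N_2$.
Since $\tau_{3N_2}\le N$ outside a negligible event, it suffices to bound $q$ from below.

For $i<N_2$, let $\mathcal A_i=\{J_{k_0}=\dots=J_{k_i}=x^*,\ k_i\le2N_2\}$.
Lemma~\ref{lem:labels}(ii) and (iii) give $\E[k_i-i]=o(N_2)$, so $\Prob(\mathcal A_i)\ge1-q-o(1)$.
Given $\mathcal A_i$, we have $J_{k_{i+1}}\in\Scal_x$ with probability at least $\Theta^{-E(x)-h(x)-\varepsilon}$ by Lemma~\ref{lem:labels}(iv), while $k_{i+1}-k_i>N_2$ is negligible by ($*$).
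The events $\mathcal A_i\cap\{J_{k_{i+1}}\in\Scal_x\}$ are disjoint, so
\[
q\ge\tfrac12N_2\,(1-q-o(1))\,\Theta^{-E(x)-h(x)-\varepsilon}.
\]
Hence $q\ge1/2$ or $q\ge D^{1-(E(x)+h(x)+\varepsilon)/\beta-o(1)}$.
The exponent tends to $-E(x)/h(x)$ as $\beta\uparrow h(x)$ and $\varepsilon\downarrow0$.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and \ref{thm:threshold}}\label{sec:proofmain}

\subsection{From one time scale to the whole trajectory}

We return to the algorithm \eqref{eq:m}--\eqref{eq:sigma}.
A state is \emph{regular} if $\abs m\le\log^2D$, $\abs p\le\log^2D$ and $\sigma\ge s_{\min}/2$.
Regular states satisfy $\Psi=(1+o(1))\sigma$ uniformly.
A state is \emph{near $\Scal$} if it is regular and $\dist(m,\Scal)\le2r_\sigma$.

Start from a regular state with $s:=\sigma_0\ge s_{\min}$.
Outside a negligible event, $\abs{\bU_t}\le\log D$ for all $t\le2N$.
Then, by \eqref{eq:p} and \eqref{eq:sigma},
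\begin{equation}\label{eq:slow}
\abs{p_t}\le\log^2D\qquad\text{and}\qquad\abs{\log(\sigma_t/s)}\le\frac{2N\log^4D}D\le\frac2{\log^3D}\le s\qquad(t\le2N).
\end{equation}
On this event, the algorithm coincides up to time $2N$ with the $s$-process whose step sizes are the $\sigma_t$ clipped to $[se^{-s},se^s]$.
If that process visits $\Scal$ at a time $t\le2N$, the algorithm is then in a state near $\Scal$.

\begin{proposition}\label{prop:freeze}
Let $(\Scal,\beta,\gamma)$ be stable, with $\gamma>0$, and let $0<\beta'<\beta$.
Uniformly over initial states near $\Scal$ with $\sigma_0\le s(\beta')$,
\[
\Prob(\Conv(\Scal))\ge1-D^{-\gamma+o(1)} .
\]
\end{proposition}
\begin{proof}
Let $\vartheta=\inf\{t:\sigma_t>s(\beta)\}$.
Since $\Psi_0\le(1+o(1))s(\beta')$, Lemma~\ref{lem:cooling} shows that $\{\vartheta<\infty\}$ is negligible and that $\E\sum_{t<\vartheta}\sigma_t\le CD$.

We cut time into rounds, beginning at $t_0=0$.
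A round starts at $t_k$ if all previous rounds have succeeded, $t_k<\vartheta$, and $s:=\sigma_{t_k}\ge s_{\min}$.
Let $t_{k+1}$ be the first time in $[t_k+N,t_k+2N]$ with $\dist(m_t,\Scal)\le r_s$.
The round succeeds if this time exists and $\abs{\bU_t}\le\log D$ for $t_k<t\le t_{k+1}$. The state at $t_{k+1}$ is then near $\Scal$.
By stability and \eqref{eq:slow}, a round fails with conditional probability at most $2D^{-\gamma}$.
Every round that is followed by another one contributes at least $Ns_{\min}/2$ to $\sum_{t<\vartheta}\sigma_t$.
The expected number of rounds is therefore at most $C\log^9D$.

So, except with probability $D^{-\gamma+o(1)}$, the rounds end at a finite stopping time, in a state near some $x\in\Scal$ with $\sigma<s_{\min}$ and $\Psi\le2s_{\min}$.
Restart from this state.
By Lemma~\ref{lem:cooling}, $\sigma_t\le4s_{\min}$ forever, outside a negligible event.
By Lemma~\ref{lem:confine}, the probability of leaving $B(x,\rho)$ while this bound holds is at most $e^{-c\log^2D}(1+CD\log^2D)$, which is negligible too.
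Lemma~\ref{lem:linear} concludes.
\end{proof}

\subsection{Conclusion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Consider any regular state with $\sigma_0\sim s(\beta)$ and $\beta>h_*$.
By Proposition~\ref{prop:rounds}(b) and \eqref{eq:slow}, outside a negligible event the algorithm reaches a state near $\Mcal^*$ with $\sigma\sim s(\beta)$.
Proposition~\ref{prop:freeze}, applied to the stable triple $(\Mcal^*,3\beta,\gamma)$, gives
\begin{equation}\label{eq:fromregular}
\Prob(\Conv(\Mcal^*))\ge1-D^{-\gamma+o(1)}\qquad\text{for every }\gamma\in(0,\alpha).
\end{equation}
Since $D$ is proportional to $d_\sigma$, this proves (i).
In (ii), the initial state is near $\Scal_{m_0}\subset\Mcal\setminus\Mcal^*$, and we apply Propositions~\ref{prop:rounds}(c) and \ref{prop:freeze}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:entry} and the strong Markov property, we may start from a state with $s_1<\sigma_0\le\hat\sigma_0\le s_0/2$ and $\abs{m_0}\le R$.
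Then $\Psi_0\le s_0$ and $\abs{p_0}^2\le CD$.
Fix $\beta_1>h_*$, and let $T_1=\inf\{t:\sigma_t\le s(\beta_1)\}$ and $\vartheta=\inf\{t:\sigma_t>2s_0\}$.
By Lemma~\ref{lem:cooling}, $\{\vartheta<\infty\}$ is negligible and $\E\min(T_1,\vartheta)\le CD\log D$.
Hence, outside a negligible event, $T_1<\infty$ and $\abs{\bU_t}\le\log D$ for all $t\le T_1$.
By \eqref{eq:basic}, $\sigma_{T_1}\sim s(\beta_1)$ and $T_1\ge D$, so that
\[
\abs{p_{T_1}}\le(1-c_\sigma)^D\sqrt{CD}+C\log D\le\log^2D .
\]
By Lemma~\ref{lem:confine} with $x=0$, also $\abs{m_{T_1}}\le\log^2D$ outside a negligible event.
The state at $T_1$ is then regular, and \eqref{eq:fromregular} proves the first claim.

For the second claim, only the lower bound remains.
Take $x$ with $E(x)/h(x)=\alpha$, take $\gamma>\alpha$, and let $\beta<h(x)<\beta_1$ be given by Proposition~\ref{prop:rounds}(d).
The rounds used to prove \eqref{eq:fromregular} lead from $\sigma\sim s(\beta_1)$ down to $s_{\min}$ with probability $1-o(1)$, and each changes $\sigma$ by a factor $1+o(1)$.
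At the first $t_k$ with $\sigma_{t_k}\le s(\beta)$, the state is therefore near $\Mcal^*$, with $\sigma_{t_k}\sim s(\beta)$.
From there, by Proposition~\ref{prop:rounds}(d) and \eqref{eq:slow}, the algorithm reaches a state near $\Scal_x$ with $\sigma\sim s(\beta)$, with probability at least $D^{-\gamma}/2$.
From that state, $\Conv(\Scal_x)$ has probability $1-o(1)$ by Propositions~\ref{prop:rounds}(c) and \ref{prop:freeze}.
Thus $\Prob(\Conv(\Mcal\setminus\Mcal^*))\ge D^{-\gamma}/3$ for large $D$.
\end{proof}

\section{Proof of Theorems~\ref{thm:width} and \ref{thm:rastrigin}}\label{sec:geometry}

\subsection{The width potential}

Under \ref{ass:f}, $f$ is a proper Morse function with finitely many critical points.
Collapsing each contour to a point gives its Reeb graph.
This graph has finitely many edges, and it is a tree because $\R^d$ is simply connected \cite{reeb1946,edelsbrunner2010}.
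Its vertices are the contours that meet $\Zcal$.
An open edge is a smooth family of regular contours parametrized by the value of $f$, along which $M_f$ is continuous and positive.
If $a$ is a critical value, nondegeneracy gives $\abs{\nabla f}^2\ge c\abs{f-a}$ wherever $f$ is close to $a$.
So $\dd f/M_f$ is integrable near the vertices, and integrating it along the tree defines $F$ up to a constant.

Let $\Upsilon(x,y)$ be the total increase of $F$, ignoring decreases, along the geodesic of the tree from the contour of $x$ to that of $y$. Then
\begin{equation}\label{eq:reversible}
\Upsilon(x,y)-\Upsilon(y,x)=F(y)-F(x).
\end{equation}

\begin{lemma}\label{lem:tree}
Let $V_0(x,y)=\inf_\gamma\int(e(\gamma)\cdot\gamma')_+\,\dd u$, over Lipschitz paths from $x$ to $y$. Then $V_0=\Upsilon$.
In particular, $F$ is $1$-Lipschitz, and it is nonincreasing along any segment on which $f$ is nonincreasing.
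\end{lemma}
\begin{proof}
A path from $x$ to $y$ crosses each ascending piece of the geodesic upwards, and $(e\cdot\gamma')_+\ge(f\circ\gamma)'/M_f$. Hence $V_0\ge\Upsilon$.

Conversely, $V_0$ satisfies the triangle inequality and $V_0(x,y)\le\abs{x-y}$.
By the implicit function theorem and the Morse lemma, each point of a level set is joined to all nearby points of that set by Lipschitz paths inside it.
So $V_0$ vanishes between points of the same contour.
Descending an edge along the gradient flow costs nothing.
To raise $f$ by $\delta$ along an edge, move within the contour to a point where $\abs{\nabla f}=M_f$, and then follow the gradient.
This costs $\delta/M_f+o(\delta)$, uniformly on compact parts of the edge.
Near an end of an edge, the contours come arbitrarily close to the contour of the vertex, so the remaining gap has arbitrarily small cost.
Hence $V_0\le\Upsilon$. The last claims follow from $F(y)-F(x)\le\Upsilon(x,y)$.
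\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Let $W_0$ be defined as $W$, with $\Upsilon$ in place of $V$.
In an $\{x\}$-forest, reverse the arrows that lead from $y$ to $x$.
The result is a $\{y\}$-forest, and by \eqref{eq:reversible} its cost has changed by $F(y)-F(x)$.
By symmetry, $W_0(\{y\})-W_0(\{x\})=F(y)-F(x)$.

(i) For $d=1$, Lemmas~\ref{lem:cost} and \ref{lem:tree} give $V=\kappa\Upsilon$, which proves the formula for $E$.
With two minima, the two costs are $\kappa R$ and $\kappa r$. The narrow well has $E=\kappa(R-r)$ and $h=\kappa r$.

(ii) By the same lemmas, $V/\kappa\to\Upsilon$ on $\Mcal\times\Mcal$ if $\varrho/\kappa\to0$.
Since $\Prob(\xi\ge0)\ge2^{-\lambda}$ and $\abs w^2\ge1/\mu$, we have $\varrho^2\le2\mu\lambda\log2$.
On the other hand $\xi\le\mathcal N_{\mu:\lambda}$, so $\Prob(\xi>a)\le\lambda^\mu e^{-c(\lambda-\mu)(a+2)}$ for $a\ge-1$, with $c$ absolute.
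For $u=\lambda^{3/4}$, this gives
\[
\E e^{u\xi}\le e^{-u}+\int_{-1}^\infty ue^{ua}\,\Prob(\xi>a)\,\dd a\to0 .
\]
So $\kappa\ge\lambda^{3/4}$ for large $\lambda$, and $\varrho/\kappa\to0$ uniformly in the weights.

(iii) We use the radius--coradius argument of \cite{ellison2000}.
For every other minimum $y$, Lemma~\ref{lem:cost} gives $V(x,y)\ge\kappa R$.
It also gives $V(y,x)\le\kappa r$, because $\ell(z,-e(z))=0$.
In a $\{y\}$-forest, delete the arrow that leaves $x$ and add the arrow $y\to x$.
This gives an $\{x\}$-forest, so $\Mcal^*=\{x\}$ and $E(y)\ge\kappa(R-r)$.
Adding $y\to x$ to an $\{x,y\}$-forest shows that $h(y)\le\kappa r$.
\end{proof}

\subsection{The Rastrigin function}

\begin{proof}[Proof of Theorem~\ref{thm:rastrigin}]
Write $f(x)=\sum_jg(x_j)$, with $g'(u)=2u+20\pi\sin2\pi u$.
On $(0,\infty)$, $g'$ can vanish only in the intervals $(k-\frac12,k)$ with $1\le k\le31$.
On each of them it is strictly convex, positive at the endpoints and negative at $k-\frac14$.
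It thus has two simple zeros $b_k<k-\frac14<a_k$ there, a maximum and a minimum of $g$. Put $a_0=0$.
Hence \ref{ass:f} holds, and \ref{ass:lin} holds for large $\lambda$ because $\E\xi\le\E\mathcal N_{\mu:\lambda}\to-\infty$.
By Theorem~\ref{thm:width}(ii) and symmetry, it remains to prove that $F(y)>F(0)$ for every local minimum $y\ne0$ with nonnegative coordinates.
For $d=1$, this follows from $b_k-a_{k-1}>\frac12>a_k-b_k$. Let $d\ge2$.

\emph{The one-dimensional wells.}
The numbers $\eta_k=\cos2\pi a_k=\sqrt{1-(a_k/10\pi)^2}$ decrease with $k$ and exceed $1/10$. From $g'(a_k)=0$ we get
\begin{equation}\label{eq:well}
g(a_k+u)-g(a_k)=u^2+10\eta_k(1-\cos2\pi u)+2a_k\Big(u-\frac{\sin2\pi u}{2\pi}\Big).
\end{equation}
On $[0,\frac12]$, this function is increasing and at least $\eta_kg(u)$. Note that $g(\frac12)>20$. We claim that
\begin{equation}\label{eq:inward}
\delta_k:=g(b_k)-g(a_k)<20\eta_k\qquad(1\le k\le31).
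\end{equation}
Apply \eqref{eq:well} at $-u$, where $u=a_k-b_k\in(0,\frac12)$.
If $u<\frac14$, then $\delta_k\le\frac1{16}+10\eta_k<20\eta_k$.
If $u\ge\frac14$, the last term is at most $-\frac32(1-\frac2\pi)u<-u^2$, which gives \eqref{eq:inward} again.

\emph{The central well.}
For $0<t\le20$, the set $\{f=t\}\cap[-\frac12,\frac12]^d$ is a contour.
On $[0,\frac12]$, $g'^2$ is a concave function of $g$, since its derivative with respect to $g$ is $2g''$.
By Jensen's inequality, $\abs{\nabla f}$ is maximal on this contour at the diagonal.
So $F$ grows at unit speed along the diagonal, and
\begin{equation}\label{eq:central}
F=F(0)+\sqrt d\,\bar u\quad\text{on the contour }t=20,\qquad\text{where }\bar u\in(0,\tfrac12),\ d\,g(\bar u)=20 .
\end{equation}

\emph{The other wells.}
Let a largest coordinate of $y$ be $a_k$, say $y_1=a_k$.
Let $y^\flat$ and $y'$ be obtained by replacing it with $b_k$ and with $a_{k-1}$. Put
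\[
\Sigma_y=\big\{y+u:\ u\in[0,\tfrac12]^d,\ f(y+u)=f(y)+\delta_k\big\}.
\]
By \eqref{eq:well} and \eqref{eq:inward}, each height $g(y_j+u_j)-g(y_j)$ increases from $0$ to more than $\delta_k$.
In terms of these heights, $\Sigma_y$ is a simplex, so it is connected.
From its point with only $u_2\ne0$, we reach $y^\flat$ at constant $f$ by moving the first coordinate from $a_k$ to $b_k$ while decreasing $u_2$.
So $F=F(y^\flat)$ on $\Sigma_y$.
Moreover $f(y+(\bar u,\dots,\bar u))-f(y)\ge20\eta_k>\delta_k$, so $\Sigma_y$ contains a point at distance less than $\sqrt d\,\bar u$ from $y$.
Since $F$ is $1$-Lipschitz,
\begin{equation}\label{eq:outer}
F(y)>F(y^\flat)-\sqrt d\,\bar u .
\end{equation}
Along the segment from $y^\flat$ to $y'$, which is longer than $\frac12$, both $f$ and $F$ are nonincreasing.
If $y'=0$, this segment meets the contour in \eqref{eq:central}.
If $y'\ne0$, it meets $\Sigma_{y'}$, so $F(y^\flat)\ge F((y')^\flat)$.
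By induction, $F(y^\flat)\ge F(0)+\sqrt d\,\bar u$. With \eqref{eq:outer}, this gives $F(y)>F(0)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:cool}}\label{sec:cool}

There are finitely many matrices in \ref{ass:cool}, so we fix one of them, $H\succ0$.
By Lemma~\ref{lem:sign}, $b(0)=0$ and $z\cdot b(z)<0$ for $z\ne0$.
By the argument for case (L), $z\cdot b(z)\le-c\abs z$ for large $\abs z$.
The function $b$ depends on neither $c_m$ nor $c_\sigma$.
Taylor's formula gives
\[
\E_z\abs{z_1}^3-\abs z^3\le3c_m\abs z\,z\cdot b(z)+C(1+\abs z)\le C-c\abs z^2,
\]
with constants that depend on $c_m$ but not on $c_\sigma$.
Sum this inequality over time, truncate $\abs z^2$, and integrate against an invariant probability $\pi$.
Fatou's lemma yields $\int\abs z^2\dd\pi\le C/c$.
For the two-sided stationary chain with law $\pi$,
\begin{equation}\label{eq:pstat}
p_0=\frac{\sqrt{c_\sigma(2-c_\sigma)}}{\abs w}\sum_{j\ge0}(1-c_\sigma)^jY_{-j}.
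\end{equation}

\emph{Small cumulation parameter.}
Since $c_mY_{-j}=z_{-j}-z_{-j-1}$, the series in \eqref{eq:pstat} equals
\[
c_m^{-1}\Big(z_0-c_\sigma\sum_{j\ge0}(1-c_\sigma)^jz_{-j-1}\Big).
\]
Hence $\E\abs{p_0}^2\le8c_\sigma\E\abs{z_0}^2/(c_m^2\abs w^2)$, which is less than $d$ for small $c_\sigma$.

\emph{Small learning rate.}
We follow the idea used for $c_\sigma=1$ in \cite{gissler2026}.
Stationarity of $\abs{z_t}^2$ gives $\int-z\cdot b(z)\,\dd\pi=\frac{c_m}2\E\abs{Y_1}^2\le\frac{c_m}2d\lambda$.
So, for any choice of invariant probabilities, the law of $z_0$ tends to the Dirac mass at $0$ as $c_m\to0$, and $b(z_0)\to0$ in $L^2$.
Split $Y_{-j}$ into $b(z_{-j-1})$ and a martingale difference.
Then \eqref{eq:pstat} gives $\E\abs{p_0}^2\to\E\abs{Y^0}^2/\abs w^2$, where $Y^0$ is the step of the frozen chain at $z=0$.

At $z=0$, changing the sign of one sample does not affect the ranking, so the cross terms in $\E\abs{Y^0}^2$ vanish.
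Therefore $\E\abs{Y^0}^2=\lambda\E[\abs U^2\omega_2(U^\top HU)]$, where $\omega_2(a)$ is the expected squared weight of a candidate with value $a$.
The function $\omega_2$ is strictly decreasing, and $\lambda\E\,\omega_2(U^\top HU)=\abs w^2$.
Given $U/\abs U$, the variables $\abs U^2$ and $\omega_2(U^\top HU)$ are strictly negatively correlated.
Hence $\E\abs{Y^0}^2<d\abs w^2$, an inequality also found in \cite[Lemma 5.6]{gissler2024}.
So $\E\abs{p_0}^2<d$ for small $c_m$. \qed

\end{document}
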